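# Lipschitz Bregman inverse strongly monotone operators on $L_p[0,1]$, $1<p<2$, are constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting methods in Banach spaces often assume that the forward operator is inverse strongly monotone in the Bregman sense. In Hilbert space every such operator is Lipschitz, and every Lipschitz gradient of a convex function is such an operator. We prove that on $L_p(\mu)$, with $\mu$ atomless and $1<p<2$, a Lipschitz operator with this property is constant. The same holds if its increments are $o(\|y-x\|^{p-1})$ at every point. For the normalized duality mapping on these spaces, the Hölder exponents of the nonconstant operators in the class fill exactly the interval $[2(p-1)^2/p,\ p-1]$. If $\mu$ has an atom, or if $p\ge2$, nonconstant Lipschitz examples exist. We give applications to split convex minimization, Yosida approximations and discretization.

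*Keywords:* Bregman inverse strongly monotone operator; anti-resolvent; duality mapping; Baillon–Haddad theorem; Hölder continuity.

*2010 MSC:* 47H05, 47H09, 46E30, 47J25

## 1. Introduction

Let $E$ be a smooth, strictly convex and reflexive real Banach space with normalized duality mapping $J$. Given a maximal monotone $F:E\to2^{E^*}$ and a single-valued $f:E\to E^*$, the variational inclusion problem asks for $x\in E$ with
$$0\in Fx+fx. \tag{1.1}$$
Forward–backward methods for (1.1) combine the resolvent $L_\lambda^F=(J+\lambda F)^{-1}J$ with the anti-resolvent $A_\lambda^f=J^{-1}(J-\lambda f)$. Two different hypotheses on $f$ go by the name of inverse strong monotonicity. The classical one, which we call *cocoercivity*, is
$$\langle fx-fy,\,x-y\rangle\ge\alpha\|fx-fy\|^2\qquad(x,y\in E) \tag{1.2}$$
for some $\alpha>0$. It makes $f$ Lipschitz. By the Baillon–Haddad theorem [3], it holds for every Lipschitz gradient of a convex function on $E$.

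The second is due to Butnariu and Kassay [6]. In the form with a parameter $\lambda>0$, it reads
$$\langle fx-fy,\,A_\lambda^fx-A_\lambda^fy\rangle\ge0\qquad(x,y\in E). \tag{1.3}$$
We call such an operator *$\lambda$-ism*. This Bregman form of the hypothesis was used by Kassay, Reich and Sabach [9] for variational inequalities, and by Ogbuisi and Izuchukwu [11] for (1.1). In Hilbert space, (1.3) is (1.2) with $\alpha=\lambda$.

Akutsah, Narain, Abass and Mebawondu [1] studied a split version of (1.1) in 2-uniformly convex and uniformly smooth spaces, under a further restriction discussed in Remark 4.2. Both notions occur in their paper. The problem is introduced with Lipschitz operators, the convergence theorem assumes (1.3), and the application to convex minimization feeds Lipschitz gradients into that theorem. The basic non-Hilbert examples of 2-uniformly convex and uniformly smooth spaces are the spaces $L_p$ with $1<p<2$. There, the closest result we know on the regularity of $\lambda$-ism operators comes from the following theorem of Huang, Peng and Tang.

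**Theorem 1.1** ([8, Theorem 3.3])**.** *Let $E$ be 2-uniformly convex and $p$-uniformly smooth, $1<p\le2$. Let $T:E\to E$ be of firmly nonexpansive type, that is,*
$$\langle JTx-JTy,\,Tx-Ty\rangle\le\langle Jx-Jy,\,Tx-Ty\rangle\qquad(x,y\in E). \tag{1.4}$$
*Then $T$ is Hölder continuous with exponent $p-1$ on bounded sets.*

**Remark 1.2.** Condition (1.3) says exactly that $T=A_\lambda^f$ satisfies (1.4). Since $\lambda f=J-JT$, Theorem 1.1 shows that a $\lambda$-ism operator on $L_p$ is Hölder with exponent $(p-1)^2$ on bounded sets. It does not say whether $f$ can be more regular. Baillon–Haddad theorems involving Bregman distances are known [4, 12], but they concern inequalities other than (1.3).

**Question:** Which operators on $L_p$, $1<p<2$, are inverse strongly monotone in both senses? More generally, how regular can a $\lambda$-ism operator be?

We answer both questions when the measure is atomless. Our results are as follows.

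1. For atomless $\mu$ and $1<p<2$, only constants satisfy both (1.2) and (1.3) on $L_p(\mu)$. In fact, a $\lambda$-ism operator on a connected open set is constant if its increments are $o(\|y-x\|^{p-1})$ at each point (Theorem 3.3). No linearity, monotonicity or gradient structure is assumed. The theorem holds for every duality mapping with a power gauge.
2. On the same spaces, the Hölder exponents of nonconstant $\lambda$-ism operators fill exactly $[2(p-1)^2/p,\ p-1]$ (Theorem 3.4). The left endpoint improves the exponent in Remark 1.2 and is optimal. As $p\to2$, the interval shrinks to the Hilbert value $1$.
3. For $1<p<\infty$, the space $L_p(\mu)$ carries a nonconstant Lipschitz $\lambda$-ism operator if and only if $p\ge2$ or $\mu$ has an atom (Theorem 3.5).
4. On $L_p[0,1]$, $1<p<2$, a Lipschitz gradient is $\lambda$-ism only if the function is affine. For a nonconstant Lipschitz operator, any admissible parameters for its dyadic discretizations must tend to zero (Section 4).

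## 2. Preliminaries

Throughout, $(\Omega,\mu)$ is a $\sigma$-finite measure space with $\mu(\Omega)>0$, scalars are real, and $\lambda>0$. Unless stated otherwise, $1<p<2$. We put $q=p/(p-1)>2$, so that $(p-1)(q-1)=1$. We write $E=L_p(\mu)$, $E^*=L_q(\mu)$ and $\langle\xi,x\rangle=\int\xi x\,d\mu$. For $t>1$ let $j_t(a)=|a|^{t-1}\operatorname{sign}a$, applied pointwise to functions.

For $r>1$ and $s=r/(r-1)$, the duality mapping with gauge $t^{r-1}$ and its inverse are
$$J_rx=\|x\|^{r-p}j_p(x),\qquad Ku=J_r^{-1}u=\|u\|^{s-q}j_q(u),$$
with value $0$ at $0$. Both are strictly monotone homeomorphisms. The map $K$ is the gradient of the convex function $h(u)=\|u\|^s/s$, and $\|Ku\|=\|u\|^{s-1}$. The normalized duality mapping is $J=J_2$.

**Definition 2.1.** Let $U\subset E$. An operator $f:U\to E^*$ is *$\lambda$-ism relative to $J_r$* if
$$\langle fx-fy,\ K(J_rx-\lambda fx)-K(J_ry-\lambda fy)\rangle\ge0\qquad(x,y\in U).$$
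When $J_r$ is not mentioned, $r=2$.

For $r=2$ this is [1, Definition 2.5], with a misprinted $Jx$ read as $Jy$ and with $\lambda$ independent of $x,y$.

**Definition 2.2.** The *Hölder exponent* of $f:E\to E^*$ is the supremum of those $\alpha>0$ for which $f$ is $\alpha$-Hölder on every bounded set.

We use the following known facts. The first consists of the Xu–Roach inequalities for $L_p$ and $L_q$.

**Lemma 2.3** ([13])**.** *There is $\kappa=\kappa(p)$ such that, for $x,y\in E$ and $m=\max\{\|x\|,\|y\|\}$:*

(i) $\|x-y\|^2\le\kappa\langle Jx-Jy,x-y\rangle$;

(ii) $\|Jx-Jy\|\le\kappa m^{2-p}\|x-y\|^{p-1}$;

(iii) $\|Jx-Jy\|^q\le\kappa m^{q-2}\langle Jx-Jy,x-y\rangle$.

**Lemma 2.4.** *The map $K$ is continuously Fréchet differentiable on $E^*\setminus\{0\}$, with*
$$K'(u)w=(q-1)\|u\|^{s-q}|u|^{q-2}w+(s-q)\|u\|^{-s}\langle w,Ku\rangle Ku. \tag{2.1}$$
*In particular, $\langle v,K'(u)w\rangle=\langle w,K'(u)v\rangle$.*

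This follows from the chain rule and the standard fact that $j_q:L_q\to L_p$ is $C^1$ when $q>2$.

**Lemma 2.5** (see [7])**.** *A Lipschitz map from $[0,1]$ into a reflexive Banach space is differentiable almost everywhere and is the integral of its derivative.*

**Lemma 2.6** (cf. [6, 10])**.** *Let $F:E\to2^{E^*}$ be maximal monotone. Then $f=\lambda^{-1}(J-JL_\lambda^F)$ is defined on $E$, satisfies $fx\in F(L_\lambda^Fx)$, and is $\lambda$-ism.*

Indeed, $A_\lambda^f=L_\lambda^F$, so (1.3) follows from the monotonicity of $F$.

## 3. Main result

We first prove two properties of $K$. The first says that $K$ is very flat in directions supported off its argument.

**Lemma 3.1.** *There is $C=C(p,r)$ such that*
$$\|K(\xi+\sigma)-K\xi\|\le C\|\xi\|^{s-q}\|\sigma\|^{q-1}$$
*whenever $\xi\neq0$ and $\sigma$ have disjoint supports and $\|\sigma\|\le\|\xi\|$.*

*Proof.* By homogeneity assume $\|\xi\|=1$. Put $\gamma=\|\xi+\sigma\|^{s-q}=(1+\|\sigma\|^q)^{(s-q)/q}$. Then
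$$K(\xi+\sigma)-K\xi=(\gamma-1)j_q(\xi)+\gamma j_q(\sigma).$$
Here $\gamma-1=O(\|\sigma\|^q)$ and $\|j_q(\sigma)\|=\|\sigma\|^{q-1}$. $\square$

The second is a local form of a familiar proof of the Baillon–Haddad theorem. We retain the exact quadratic term.

**Lemma 3.2.** *Let $\bar u\in E^*\setminus\{0\}$.*

(i) *For each $\varepsilon>0$ there is $\delta>0$ such that*
$$\langle u_1-u_2,Ku_1-Ku_2\rangle\ge2\langle v,Ku_2-Ku_1\rangle-\langle v,K'(\bar u)v\rangle-\varepsilon\|v\|^2$$
*whenever $\|u_1-\bar u\|$, $\|u_2-\bar u\|$ and $\|v\|$ are less than $\delta$.*

(ii) *With $\Lambda=\|K'(\bar u)\|+1$, all $u_1,u_2$ near $\bar u$ satisfy*
$$\|Ku_1-Ku_2\|^2\le\Lambda\langle u_1-u_2,Ku_1-Ku_2\rangle.$$

*Proof.* By convexity,
$$h(u_1+v)\ge h(u_2)+\langle u_1+v-u_2,Ku_2\rangle,\qquad h(u_2-v)\ge h(u_1)+\langle u_2-v-u_1,Ku_1\rangle.$$
By Taylor's formula and the continuity of $K'$, for small $\delta$ we have
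$$h(u_1+v)+h(u_2-v)\le h(u_1)+h(u_2)+\langle v,Ku_1-Ku_2\rangle+\langle v,K'(\bar u)v\rangle+\varepsilon\|v\|^2.$$
Combining the three inequalities gives (i). For (ii), take $\varepsilon=1$ and $v=\Lambda^{-1}J(Ku_2-Ku_1)$. This $v$ is small when $u_1,u_2$ are near $\bar u$. $\square$

**Theorem 3.3.** *Let $\mu$ be atomless, $1<p<2$ and $r>1$. Let $U\subset L_p(\mu)$ be a nonempty connected open set, and let $f:U\to L_q(\mu)$ be $\lambda$-ism relative to $J_r$. Suppose that*
$$\lim_{y\to x}\frac{\|fy-fx\|}{\|y-x\|^{p-1}}=0\qquad\text{for every }x\in U. \tag{3.1}$$
*Then $f$ is constant. In particular, this holds if $f$ is locally Lipschitz, locally $\alpha$-Hölder with $\alpha>p-1$, or Fréchet differentiable on $U$.*

The idea is as follows. If $x$ vanishes on a set $S$, then to first order $f$ does not detect a change of $J_rx$ on $S$, although the anti-resolvent can. This determines $f$ on $S$ up to a scalar factor. A partition argument then removes the assumption that $x$ vanishes on $S$. That argument is modelled on the classical degeneracy theorems for superposition operators (see [2]), but $f$ is not assumed to act pointwise.

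*Proof.* The set $W=J_r(U)$ is open and connected. For $\xi\in W$ put
$$g\xi=\lambda f(K\xi),\qquad u(\xi)=\xi-g\xi,\qquad R\xi=Ku(\xi).$$
These maps are continuous by (3.1). Definition 2.1 becomes
$$\langle g\xi-g\eta,R\xi-R\eta\rangle\ge0, \tag{3.2}$$
or equivalently
$$\langle\xi-\eta,R\xi-R\eta\rangle\ge\langle u(\xi)-u(\eta),R\xi-R\eta\rangle. \tag{3.3}$$
We show in five steps that $g$ is constant.

**Step 1:** *Each $\xi\in W\setminus\{0\}$ satisfies*
$$\|g(\xi+\sigma)-g\xi\|=o(\|\sigma\|)\quad\text{as }\sigma\to0\text{ with support disjoint from that of }\xi, \tag{3.4}$$
$$\|g(\xi1_{\Omega\setminus S})-g\xi\|=o(\|\xi1_S\|)\quad\text{as }\|\xi1_S\|\to0. \tag{3.5}$$
*Moreover, $R$ is Lipschitz near each point of the open set $V=\{\xi\in W:\xi\ne0,\ g\xi\ne\xi\}$.*

Apply Lemma 3.1 to the pairs $(\xi,\sigma)$ and $(\xi1_{\Omega\setminus S},\xi1_S)$. Then use (3.1) at $x=K\xi$, together with $(p-1)(q-1)=1$. This gives (3.4) and (3.5).

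Near a point of $V$, Lemma 3.2(ii) and (3.3) give
$$\|R\xi-R\eta\|^2\le\Lambda\langle\xi-\eta,R\xi-R\eta\rangle,$$
so $R$ is $\Lambda$-Lipschitz there.

In Steps 2–4, fix an open ball $B\subset V$ on which $R$ is Lipschitz. For $\xi_0,\xi_1\in B$ write $\zeta=\xi_1-\xi_0$ and $\xi_t=\xi_0+t\zeta$. Define $\Theta(\xi_0,\xi_1)>0$ by
$$\log\Theta(\xi_0,\xi_1)=\frac{s-q}{q-1}\left[\int_0^1\frac{\langle\zeta,R\xi_t\rangle}{\|u(\xi_t)\|^s}\,dt-\log\frac{\|u(\xi_1)\|}{\|u(\xi_0)\|}\right]. \tag{3.6}$$
The function $\Theta$ is continuous on $B\times B$.

**Step 2:** *If $\xi_0,\xi_1\in B$ vanish on a measurable set $S$, then $g\xi_1=\Theta(\xi_0,\xi_1)\,g\xi_0$ on $S$.*

By Lemma 2.5, the map $t\mapsto R\xi_t$ has a derivative $\dot R$ at almost every $t\in(0,1)$. Fix such a $t$, and write $\xi=\xi_t$ and $\bar u=u(\xi)$. Let $\sigma\in L_q$ be supported in $S$. For small $\tau>0$ put
$$\eta_1=\xi+\tau\zeta,\qquad\eta_2=\xi+\tau\sigma.$$
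By (3.4), $u(\eta_2)=\bar u+\tau\sigma+o(\tau)$. Hence
$$R\eta_1=R\xi+\tau\dot R+o(\tau),\qquad R\eta_2=R\xi+\tau K'(\bar u)\sigma+o(\tau).$$

Apply (3.3) to $\eta_1,\eta_2$. Bound its right side from below by Lemma 3.2(i), with $u_i=u(\eta_i)\to\bar u$ and $v=\tau\sigma$. Divide by $\tau^2$, and let $\tau\to0$ and then $\varepsilon\to0$. We obtain
$$\langle\zeta-\sigma,\dot R-K'(\bar u)\sigma\rangle\ge2\langle\sigma,K'(\bar u)\sigma-\dot R\rangle-\langle\sigma,K'(\bar u)\sigma\rangle.$$
The terms quadratic in $\sigma$ cancel. By the symmetry of $K'(\bar u)$, what remains is
$$\langle\zeta,\dot R\rangle+\langle\sigma,\dot R-K'(\bar u)\zeta\rangle\ge0.$$
Since $\sigma$ ranges over the linear space $L_q(S)$, it follows that $\dot R=K'(\bar u)\zeta$ on $S$.

As $\zeta=0$ on $S$, formula (2.1) now gives
$$\frac{d}{dt}\,1_SR\xi_t=(s-q)\frac{\langle\zeta,R\xi_t\rangle}{\|u(\xi_t)\|^s}\,1_SR\xi_t\qquad\text{for almost every }t.$$
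Therefore $1_SR\xi_1=e^{(s-q)I}\,1_SR\xi_0$, where $I$ is the integral in (3.6). On $S$ we have $u(\xi_i)=-g\xi_i$, so
$$R\xi_i=-\|u(\xi_i)\|^{s-q}j_q(g\xi_i)\quad\text{on }S.$$
Thus $j_q(g\xi_1)=\Theta(\xi_0,\xi_1)^{q-1}j_q(g\xi_0)$ on $S$, which proves the claim.

**Step 3:** *For all $\xi_0,\xi_1\in B$ we have $g\xi_1=\Theta(\xi_0,\xi_1)\,g\xi_0$.*

Write $\Theta=\Theta(\xi_0,\xi_1)$ and fix $0<\varepsilon<1$. For measurable $S$ put
$$\xi_i^S=\xi_i1_{\Omega\setminus S},\qquad\nu(S)=\|\xi_01_S\|^q+\|\xi_11_S\|^q.$$
By (3.5) and the continuity of $\Theta$, there is $\delta>0$ with the following property. If $\nu(S)\le\delta$, then $\xi_0^S,\xi_1^S\in B$, and $\Theta_S=\Theta(\xi_0^S,\xi_1^S)$ satisfies
$$|\Theta_S-\Theta|\le\varepsilon,\qquad\|g\xi_i^S-g\xi_i\|\le\varepsilon\|\xi_i1_S\|\quad(i=0,1).$$
For such $S$, Step 2 shows that on $S$
$$g\xi_1-\Theta g\xi_0=(g\xi_1-g\xi_1^S)+\Theta_S(g\xi_0^S-g\xi_0)+(\Theta_S-\Theta)g\xi_0.$$
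Hence
$$\|1_S(g\xi_1-\Theta g\xi_0)\|\le\varepsilon\big(\|1_S\xi_1\|+(\Theta+1)\|1_S\xi_0\|+\|1_Sg\xi_0\|\big).$$

The measure $\nu$ is finite and atomless, so $\Omega$ splits into finitely many sets with $\nu(S)\le\delta$. Taking the $\ell_q$-norm of the last inequality over these sets gives
$$\|g\xi_1-\Theta g\xi_0\|\le\varepsilon\big(\|\xi_1\|+(\Theta+1)\|\xi_0\|+\|g\xi_0\|\big).$$
Let $\varepsilon\to0$.

**Step 4:** *$g$ is constant on $B$.*

By Step 3, either $g=0$ on $B$, or $g\xi=\rho(\xi)a$ with $a\ne0$ and $\rho:B\to(0,\infty)$ continuous. Assume the latter. Then $\rho(\xi_1)/\rho(\xi_0)=\Theta(\xi_0,\xi_1)$.

Along a segment $\xi_t$ in $B$, the function $\|u(\xi_t)\|=\|R\xi_t\|^{1/(s-1)}$ is positive and Lipschitz. By (3.6), $\rho(\xi_t)$ is also Lipschitz in $t$. Omitting the argument $\xi_t$, for almost every $t$ we have
$$(q-1)\frac{\dot\rho}{\rho}=(s-q)\left[\frac{\langle\zeta,R\rangle}{\|u\|^s}-\frac{\langle\zeta-\dot\rho a,R\rangle}{\|u\|^s}\right]=(s-q)\,\dot\rho\,\frac{\langle a,R\rangle}{\|u\|^s}.$$
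It follows that $\rho$ is locally constant on the open subset of $B$ where
$$m(\xi):=(q-1)\|u(\xi)\|^s-(s-q)\rho(\xi)\langle a,R\xi\rangle\ne0.$$

We claim that every value of $\rho$ is taken at a point where $m\neq0$. Let $c=\rho(\xi_0)$ and $z_0=R\xi_0$. Choose $w\in E\setminus\{0\}$ with $\langle a,w\rangle=0$, and put
$$z=z_0+tw,\qquad\eta=J_rz+ca.$$
For $t=0$ we have $\eta=\xi_0$, so $\eta\in B$ for small $t$. The functional $g\eta-ca$ is a multiple of $a$, and it equals $J_rz-J_rR\eta$. Hence (3.2) gives
$$0\le\langle g\eta-ca,R\eta-z_0\rangle=\langle J_rz-J_rR\eta,R\eta-z\rangle.$$
By strict monotonicity $R\eta=z$, and so $\rho(\eta)=c$. Consequently
$$m(\eta)=(q-1)\|z_0+tw\|^r-(s-q)c\langle a,z_0\rangle.$$
Since $E$ is strictly convex, this is not constant for $t$ near $0$. The claim follows.

Each value $c$ of $\rho$ is therefore taken throughout some nonempty open set $O_c\subset B$. On $O_c$ we have $R\xi=K(\xi-ca)$, so
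$$I_c=\{\langle a,R\xi\rangle:\xi\in O_c\}$$
is a nonempty open subset of $\mathbb R$. If $c<c'$, then (3.2) gives $\sup I_c\le\inf I_{c'}$. The sets $I_c$ are thus pairwise disjoint, and $\rho(B)$ is countable. Being an interval, $\rho(B)$ is a single point.

**Step 5:** *$g$ is constant on $W$.*

By Steps 1 and 4, $g$ is locally constant on $V$. The set $V$ is nonempty: otherwise $g$ would be the identity on $W\setminus\{0\}$, contradicting (3.5) because $\mu$ is atomless.

Let $b$ be a value of $g$ on $V$, and consider
$$Z=\{\xi\in W\setminus\{0,b\}:g\xi=b\}.$$
This set is nonempty and relatively closed in $W\setminus\{0,b\}$. It is contained in $V$, so it is also open. Since $E^*$ is infinite-dimensional, $W\setminus\{0,b\}$ is connected. Hence $g=b$ on $W\setminus\{0,b\}$, and by continuity on $W$. $\square$

For the rest of the paper $r=2$, so $K=J^{-1}$. The operator $\lambda^{-1}J$ is $\lambda$-ism, and it is $(p-1)$-Hölder on bounded sets. Thus the limit in (3.1) cannot merely be assumed bounded. The next theorem determines all possible exponents.

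**Theorem 3.4.** *Let $1<p<2$, $E=L_p(\mu)$ and $\beta_0=2(p-1)^2/p$.*

(i) *Every $\lambda$-ism operator $f:E\to E^*$ is $\beta_0$-Hölder on bounded sets.*

(ii) *If $\dim E\ge2$ and $\beta_0\le\beta\le p-1$, there is a $\lambda$-ism operator $f:E\to E^*$ that is $\beta$-Hölder on bounded sets and satisfies, at some point $\bar x$,*
$$\limsup_{x\to\bar x}\frac{\|fx-f\bar x\|}{\|x-\bar x\|^\beta}>0.$$

(iii) *If $\mu$ is atomless, the Hölder exponents of the nonconstant $\lambda$-ism operators $E\to E^*$ form exactly the interval $[\beta_0,p-1]$.*

*Proof.* Part (iii) follows from (i), (ii) and Theorem 3.3.

(i) Put $T=A_\lambda^f$. By (1.4) and Lemma 2.3(i),
$$\|Tx-Tx'\|\le\kappa\|Jx-Jx'\|.$$
So $T$ is bounded on bounded sets, and
$$\langle JTx-JTx',Tx-Tx'\rangle+\lambda\langle fx-fx',Tx-Tx'\rangle=\langle Jx-Jx',Tx-Tx'\rangle\le\kappa\|Jx-Jx'\|^2. \tag{3.7}$$
Both terms on the left are nonnegative. On a bounded set, Lemma 2.3(iii) therefore gives
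$$\|JTx-JTx'\|\le C\|Jx-Jx'\|^{2/q}.$$
Since $\lambda f=J-JT$ and $2/q<1$, Lemma 2.3(ii) yields the exponent $2(p-1)/q=\beta_0$.

(ii) Multiplying $f$ by a constant, we may assume $\lambda=1$. Put $k=2(p-1)/\beta\in[2,q]$.

**Step 1:** *A monotone map of the plane.* For $y\in\mathbb R^2$ define
$$N=(y_1^2+|y_2|^k)^{1/k},\qquad G(y)=\Big(5y_1,\ N^{k-2}\Big(y_2-\frac N{2k}\Big)\Big),\qquad G(0)=0.$$
The map $G=(G_1,G_2)$ is continuous, and it is $C^1$ off the origin. There
$$|y_2|\le N,\qquad|\partial_2N|\le1,\qquad y_2\,\partial_2N\ge0,\qquad|\partial_1N|\le\tfrac2kN^{1-k/2}.$$
Hence $\partial_2G_2\ge\frac12N^{k-2}$ and $|\partial_1G_2|\le2N^{k/2-1}$. For $w\in\mathbb R^2$ it follows that
$$w\cdot G'(y)w\ge5w_1^2-2N^{k/2-1}|w_1w_2|+\tfrac12N^{k-2}w_2^2\ge w_1^2+\tfrac14|y_2|^{k-2}w_2^2.$$
Integrate along segments that miss the origin, and use continuity for the others. With $c=c(k)>0$, we obtain
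$$(G(y)-G(y'))\cdot(y-y')\ge c\big(|y_1-y_1'|^2+|y_2-y_2'|^k\big). \tag{3.8}$$
Thus $G$ is continuous, strictly monotone and coercive. It is therefore a bijection, and its inverse is continuous and monotone.

**Step 2:** *The operator and its Hölder bound.* Choose disjointly supported unit vectors $e_1,e_2\in E$, and put $e_i^*=Je_i$. Define
$$Fz=(y_1-1)e_1^*+(y_2+1)e_2^*,\qquad\text{where }y=G^{-1}\big(\langle e_1^*,z\rangle-1,\ \langle e_2^*,z\rangle\big).$$
The operator $F$ is continuous and monotone on $E$, hence maximal monotone. By Lemma 2.6, $f=F\circ L_1^F$ is $1$-ism, with anti-resolvent $T=L_1^F$.

Let $y,y'$ correspond to $z=Tx$ and $z'=Tx'$. The left side of (3.8) then equals $\langle fx-fx',Tx-Tx'\rangle$. By (3.7) and Lemma 2.3(ii), on bounded sets
$$|y_1-y_1'|^2+|y_2-y_2'|^k\le C\|x-x'\|^{2(p-1)}.$$
Hence $f$ is $\beta$-Hölder on bounded sets.

**Step 3:** *The exponent is exact at $\bar x=e_2$.* For $y\in\mathbb R^2$ put
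$$z=(1+5y_1)e_1+G_2(y)e_2,\qquad x(y)=K(Jz+Fz).$$
Then $Tx(y)=z$ and $x(0)=e_2$, so
$$fx(y)-fe_2=y_1e_1^*+y_2e_2^*.$$
Take $y_1=\delta>0$ small. Then $Jx(y)=e_2^*+\alpha_1e_1^*+\alpha_2e_2^*$, where
$$\alpha_1=\|z\|^{2-p}(1+5\delta)^{p-1}-1+\delta,\qquad\alpha_2=\|z\|^{2-p}j_p(G_2(y))+y_2.$$

At $y_2=0$ we have $G_2<0$, so $\alpha_2<0$. At $y_2=\delta^{2/k}$ we have $G_2>0$, so $\alpha_2>0$. Choose $y_2\in(0,\delta^{2/k})$ with $\alpha_2=0$. Since $\|z\|\ge1$,
$$|G_2(y)|^{p-1}\le y_2. \tag{3.9}$$
Thus $|G_2(y)|^p\le\delta^{2q/k}\le\delta^2$. It follows that $\|z\|=1+O(\delta)$ and $\alpha_1=O(\delta)$. Lemma 3.1 now gives
$$\|x(y)-e_2\|=O(\delta^{q-1}).$$

Next we show that $y_2\ge N/(4k)$. If not, then $|G_2(y)|\ge N^{k-1}/(4k)$. For small $\delta$ we have $N\le1$, and also $(k-1)(p-1)\le1$. So (3.9) gives
$$y_2\ge(4k)^{1-p}N^{(k-1)(p-1)}\ge N/(4k),$$
a contradiction. Therefore
$$\|fx(y)-fe_2\|\ge y_2\ge\frac{\delta^{2/k}}{4k}=\frac{(\delta^{q-1})^\beta}{4k}.$$
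Letting $\delta\to0$ proves (ii). $\square$

The hypotheses on $p$ and $\mu$ in Theorem 3.3 are both needed.

**Theorem 3.5.** *Let $1<p<\infty$. There is a nonconstant Lipschitz $\lambda$-ism operator $L_p(\mu)\to L_p(\mu)^*$ if and only if $p\ge2$ or $\mu$ has an atom.*

*Proof.* Necessity is Theorem 3.3. If $p\ge2$, then $J$ is Lipschitz (see [13] or [8, Theorem 3.2]), and $\lambda^{-1}J$ is an example.

Now let $p<2$, and assume as before that $\lambda=1$. Let $e$ be the normalized indicator of an atom, and put $e^*=Je$ and $Fz=\langle e^*,z\rangle e^*$. By Lemma 2.6,
$$fx=\theta e^*,\qquad\theta=\langle e^*,L_1^Fx\rangle,$$
is $1$-ism.

Write $x=ae+x'$, with $x'$ vanishing on the atom. Put $b=\|x'\|$ and $n=(|a|^p+b^p)^{1/p}$. The relation $L_1^Fx=K(Jx-\theta e^*)$ gives
$$\theta=\psi(\xi_1-\theta,\xi_2),$$
where
$$\xi_1=n^{2-p}j_p(a),\qquad\xi_2=n^{2-p}b^{p-1},\qquad\psi(u_1,u_2)=\|u\|_q^{2-q}j_q(u_1).$$
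Since $\psi$ is continuous and increasing in $u_1$, this equation determines $\theta$ as a continuous function of $(a,b)$. That function is odd in $a$ and positively homogeneous of degree one. Also $\theta(a,0)=a/2$, so $f$ is not constant.

For $a,b>0$ we have $0<\theta<\xi_1$. By the implicit function theorem, $\theta$ is $C^1$ there, and
$$(1+\partial_1\psi)\nabla\theta=\partial_1\psi\,\nabla\xi_1+\partial_2\psi\,\nabla\xi_2.$$
The derivatives of $\psi$ are evaluated at $u=(\xi_1-\theta,\xi_2)$.

Let $n=1$. Then $\theta\le\|u\|_q\le1\le\|u\|_q+\theta$, so $\|u\|_q\in[\frac12,1]$. Direct differentiation gives
$$0\le\partial_1\psi\le C\xi_1^{q-2}=Ca^{2-p},\qquad|\partial_2\psi|\le C\xi_2^{q-1}=Cb,$$
$$|\nabla\xi_1|\le Ca^{p-2},\qquad|\nabla\xi_2|\le Cb^{p-2}.$$
So $\nabla\theta$ is bounded for $n=1$, and by homogeneity on the whole open quadrant. By continuity and oddness, $\theta$ is Lipschitz on $\mathbb R\times[0,\infty)$. Since $(a,b)$ is a Lipschitz function of $x$, the operator $f$ is Lipschitz. $\square$

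Because Theorem 3.3 is local, it also describes the behaviour at a typical point.

**Corollary 3.6.** *Let $\mu$ be atomless, $1<p<2$, and let $f:E\to E^*$ be $\lambda$-ism. For every $x$ outside a meagre set, either $f$ is constant near $x$, or*
$$\limsup_{y\to x}\frac{\|fy-fx\|}{\|y-x\|^\alpha}=\infty\qquad\text{for all }\alpha>p-1.$$
*In the second case, $f$ is not Fréchet differentiable at $x$.*

*Proof.* By Theorem 3.4(i), $f$ is continuous. Hence the sets
$$C_n=\{x:\|fy-fx\|\le n\|y-x\|^{p-1+1/n}\text{ whenever }\|y-x\|<1/n\}$$
are closed. Every point at which the second alternative fails lies in some $C_n$. By Theorem 3.3, $f$ is locally constant on the interior of $C_n$. So the points at which both alternatives fail lie in the meagre set $\bigcup_n\partial C_n$. $\square$

## 4. Applications

In this section $1<p<2$ and $\mu$ is atomless.

### 1. Application to split convex minimization

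In the split minimization problem of [1, Section 4], the objective on each space is the sum of a nonsmooth convex term and a convex term $M$ with Lipschitz gradient. The gradient $\nabla M$ plays the role of $f$.

**Corollary 4.1.** *Let $E=L_p(\mu)$.*

(i) *An operator $E\to E^*$ that is both cocoercive and $\lambda$-ism is constant.*

(ii) *If $M:E\to\mathbb R$ has a locally Lipschitz gradient, then $\nabla M$ is $\lambda$-ism if and only if $M$ is affine.*

(iii) *Let $A$ be a bounded linear operator from $E$ to a Hilbert space $H$, and let $Q\subset H$ be a closed convex set meeting $A(E)$. Then $A^*(I-P_Q)A$ is $\lambda$-ism if and only if $A(E)\subset Q$.*

*Proof.* Constant operators are $\lambda$-ism, so (i) and (ii) follow from Theorem 3.3. The operator in (iii) is the Lipschitz gradient of $M(x)=\frac12\operatorname{dist}(Ax,Q)^2$. This function is nonnegative and has a zero, so it is affine only if it vanishes identically. $\square$

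**Remark 4.2.** The convergence theorem of [1] also assumes that the constant $k$ in
$$\|x+y\|^2\le\|x\|^2+2\langle Jx,y\rangle+2k^2\|y\|^2$$
is at most $1/\sqrt2$. Adding this inequality for $y$ and $-y$ gives one half of the parallelogram law, and hence the whole law. As stated, that theorem therefore concerns Hilbert spaces, and Corollary 4.1 does not contradict it.

The corollary shows that removing the restriction on $k$ would not extend the application to $L_p[0,1]$. There, hypothesis (1.3) forces the smooth term to be affine. A different hypothesis on $f$ is needed, such as the condition of Bùi and Combettes [5], which covers cocoercive operators.

### 2. Application to Yosida approximations

In Hilbert space, $F_\lambda=\lambda^{-1}(J-JL_\lambda^F)$ is the Yosida approximation of $F$, and it is always Lipschitz.

**Corollary 4.3.** *Let $F:E\to2^{E^*}$ be maximal monotone. Suppose that no set $F^{-1}(c)$ has an interior point, as is the case when $F$ is strictly monotone. Then $F_\lambda$ is not Lipschitz on any nonempty open set, and its points of Fréchet differentiability form a meagre set.*

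*Proof.* Suppose $F_\lambda\equiv c$ on a nonempty open set $U$. By Lemma 2.6, $F^{-1}(c)$ contains the open set $L_\lambda^F(U)=K(J(U)-\lambda c)$, which is excluded. Now apply Theorem 3.3 and Corollary 3.6 to the $\lambda$-ism operator $F_\lambda$. $\square$

### 3. Application to discretization

Finite-dimensional $L_p$ spaces have atoms, so Theorem 3.3 does not apply to them directly. It still restricts the admissible step sizes. Let $E_n\subset L_p[0,1]$ be the space of step functions on the dyadic intervals of length $2^{-n}$, and let $P_n$ be the corresponding averaging projection.

**Corollary 4.4.** *Let $f:L_p[0,1]\to L_q[0,1]$ be Lipschitz and nonconstant. If $f_n=P_nf|_{E_n}$ is $\lambda_n$-ism on $E_n$ for each $n$, then $\lambda_n\to0$.*

*Proof.* The duality mapping of $E_n$ is the restriction of $J$. For each $x$ we have $P_nx\to x$ and $f_nP_nx\to fx$. Write (1.3) for $f_n$ at $P_nx$ and $P_ny$.

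If a subsequence of $(\lambda_n)$ tends to some $\lambda\in(0,\infty)$, then passing to the limit shows that $f$ is $\lambda$-ism. This contradicts Theorem 3.3.

If a subsequence tends to $\infty$, divide the inequality by $\lambda_n$ and use the homogeneity of $K$. In the limit,
$$\langle fx-fy,\,K(fx)-K(fy)\rangle\le0.$$
By strict monotonicity $fx=fy$ for all $x,y$, again a contradiction. $\square$
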